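# Universal contrasts and optimal rates for minimum contrast estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Maximum likelihood and least squares can miss the optimal rate of convergence when the entropy of the parameter space is large, and small perturbations of this space can ruin them. We show that these defects belong to the two classical contrasts, and not to minimum contrast estimation. Given any countable list of models with polynomial entropy with bracketing, we construct one contrast function, independent of the sample size, whose unrestricted and unpenalized minimizer attains the optimal entropy rate on each model. No linear or convex structure is assumed, and the entropy integral may diverge. A variant needs only ordinary metric entropy, loses logarithmic factors, and is insensitive to small enlargements of the model. For densities it is a bounded continuous proper scoring rule which no density can overfit by more than $O(1/n)$. Two counterexamples show that the list cannot be dispensed with and that quadratic contrasts do not suffice.

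*Mathematics Subject Classification (2020):* 62G05, 62G07, 62G08, 62C20

## 1 Introduction

This paper concerns the choice of the criterion in minimum contrast estimation. Let $Z_1,\dots,Z_n$ be i.i.d. with law $P_s$. A contrast, or proper scoring rule, is a function $\gamma(z,t)$ whose expectation under $P_s$ is minimal at $t=s$. The minimum contrast estimator (M.C.E.) on a model $S$ minimizes $\gamma_n(t)=n^{-1}\sum_i\gamma(Z_i,t)$ over $S$. Much of the appeal of the method is that the criterion is fixed once and for all: the user supplies a model and has nothing to tune. Birgé and Massart (1993) examined two requirements for such a method.

1) Its risk should be of the order of the minimax risk.

2) This should survive a modification of the model which is no larger than the estimation error.

Suppose that the entropy of $S$ is of order $\delta^{-1/\alpha}$, so that the optimal squared error is $n^{-2\alpha/(2\alpha+1)}$. They proved that M.C.E. attain this rate when $\alpha>1/2$. For $\alpha<1/2$ they obtained $n^{-\alpha}$, and they gave models on which maximum likelihood and least squares do essentially no better. They also showed that maximum likelihood fails 2).

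Later work has mostly taken one of two directions. The first gives up the fixed contrast. One may use a sieve or a penalty depending on $n$ (Barron and Cover 1991, Wong and Shen 1995, Birgé and Massart 1998, Barron et al. 1999). One may also replace the minimization of an empirical mean by tests or comparisons (Le Cam 1973, Birgé 1983, Yatracos 1985, Baraud et al. 2017, Shrotriya and Neykov 2022).

The second keeps the classical contrasts and examines particular large models. On some of them the estimators are optimal or nearly so (Kur et al. 2019, Han 2021). On others the slow rate is real (Kur et al. 2024, Wang 2026).

The closest work that we know of is by Gerber et al. (2023). They minimize energy distances, which are quadratic contrasts, and obtain almost optimal rates for Sobolev balls and Gaussian mixtures. Their argument rests on interpolation inequalities specific to these classes.

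We ask whether a fixed contrast can meet 1) and 2) under purely metric assumptions. It can, and one contrast can serve countably many models at once. For instance, let $S_1,S_2,\dots$ be any classes of densities with a common bound, with entropies with bracketing $O(\delta^{-1/\alpha_i})$, $0<\alpha_i<\infty$. We construct a single $\gamma$ whose M.C.E. on $S_i$, or on any subset of $S_i$, has quadratic risk

$$O\big(n^{-2\alpha_i/(2\alpha_i+1)}\big)\qquad\text{for every } i .$$

The list may mix smoothness classes, shape constraints and nonconvex classes of any kind. Since only countably many classes have a finite description, it may contain all those which have one.

If logarithmic losses are accepted, bracketing is unnecessary and the entropy may be arbitrary. For Hellinger loss, the densities of each model then need only an integrable envelope. Moreover, the bound is unaffected when $S_i$ is replaced by its whole neighbourhood of radius the estimation error. This is the sense in which we obtain 2): the set over which one minimizes must contain the true parameter, but it may be thickened for that purpose. We make no claim about computational cost.

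Section 2 contains the framework, the main theorems and the construction. Section 3 treats densities and regression, and Sect. 4 gives the counterexamples. The longer proofs are in two appendices.

## 2 The abstract model

Let $(T,d)$ be a pseudo-metric space, each $s\in T$ being attached to a law $P_s$ on $\mathcal Z$. One should think of $T$ as very large, for example the set of all densities. A *model* is any subset of $T$. We write $P_n$ for the empirical measure, $\nu_n=P_n-P_s$, and

$$\|\xi\|_\psi=\inf\{c>0:\ \mathbb E\,e^{|\xi|/c}\le2\}.$$

The letter $K$ denotes constants, which are absolute unless stated otherwise.

**Definition 1.** A function $\gamma$ on $\mathcal Z\times T$, integrable in $z$, is a *contrast* if $P_s\gamma(\cdot,s)\le P_s\gamma(\cdot,t)$ for all $s,t\in T$. Its *risk* on $S$ is

$$R_n(\gamma,S)=\sup_{s\in S}\ \mathbb E_s^*\sup\{d^2(s,t):\ t\in S,\ \gamma_n(t)\le\gamma_n(s)+1/n\},$$

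where $\mathbb E^*$ is outer expectation.

This bounds the risk of every exact or $1/n$-approximate M.C.E., on $S$ and on each of its subsets.

We start from a classical contrast $g_u(z)+\Psi(u)$, defined for $u$ in some $T_0\subset T$. We are also given a statistic $X=X(Z)$, which will be $Z$ itself or a covariate, and real measurable functions $\varphi_u(x)$, $u\in T_0$.

(B1) For each $s\in T$ there is a function $M\ge0$ on $\mathcal Z$ such that $\mathbb E_s[M^j\mid X]\le j!$ for all $j\ge1$ and

$$|g_u-g_v|\le M\,|\varphi_u-\varphi_v|\qquad\text{for } u,v\in T_0 .$$

(B2) There is a loss $\ell:T\times T_0\to[0,\infty]$ such that $\ell(u,u)=0$, $d^2(s,u)\le\ell(s,u)$ and, whenever $\varphi_u-\varphi_v$ is bounded,

$$\ell(s,u)=\ell(s,v)+P_s(g_u-g_v)+\Psi(u)-\Psi(v).$$

These are versions of (A1), (A2) and (A′4) in Birgé and Massart (1993). They are in force throughout.

**Definition 2.** A *sieve* with constant $\Lambda\ge1$ is a finite nonempty set $U\subset T_0$, whose points are at positive distances, such that for all $u,v\in U$ and $s\in T$

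$$|\varphi_u-\varphi_v|\le\Lambda,\qquad P_s(\varphi_u-\varphi_v)^2\le\Lambda\,[\ell(s,u)+\ell(s,v)].\tag{2.1}$$

We put $D(U)=\Lambda\log(1+|U|)$ and $\ell(s,U)=\min_{u\in U}\ell(s,u)$.

Sieves serve only to build the contrast. The minimization is never restricted to them.

**Theorem 1.** *Let $(U_k)$ be countably many sieves, and let $p_k>0$ with $\sum p_k\le1$. There is a contrast $\gamma$ with the following property. For every $s\in T$ and $n\ge1$ there are random variables $\xi,\xi_k$, with $\psi$-norms at most $K$, such that*

$$\gamma_n(s)-\inf_{t\in T}\gamma_n(t)\le\xi/n\tag{2.2}$$

*and, for all $k$ and all $t\in T$,*

$$d^2(s,t)\le6\,\ell(s,U_k)+4\,\ell(t,U_k)+\frac{4D(U_k)}{p_k}\Big(\gamma_n(t)-\gamma_n(s)+\frac{\xi_k}n\Big).\tag{2.3}$$

*In particular, for every model $S$ and every $n$,*

$$R_n(\gamma,S)\le K\inf_k\Big\{\sup_{t\in S}\ell(t,U_k)+\frac{D(U_k)}{np_k}\Big\}.\tag{2.4}$$

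The weights $p_k$ cost logarithmic factors. To remove them we use bracketing, together with a uniform version of (2.1).

(B3) $T_0=T$, and there is $\Lambda\ge1$ such that for all $s,u,v\in T$

$$|\varphi_u-\varphi_v|\le\Lambda,\qquad 2P_s(\varphi_u-\varphi_v)^2\le\Lambda d^2(u,v),\qquad \ell(s,u)\le\Lambda d^2(s,u).$$

Under (B3), every finite set of points at positive distances is a sieve with constant $\Lambda$.

**Definition 3.** A nonempty set $C\subset T$ is a *cell of size $\delta$* if its diameter is at most $\delta$ and there is a measurable $\Delta_C(x)$ with $|\varphi_u-\varphi_v|\le\Delta_C$ for $u,v\in C$ and $\sup_sP_s\Delta_C^2\le\delta^2$. We denote by $H(\delta,S)$ the logarithm of the least number of such cells covering $S$.

**Theorem 2.** *Assume* (B3).

(i) *Let $S$ be any model with $H(\delta,S)\to\infty$ as $\delta\to0$. There is a contrast $\gamma$ such that, for all $n$,*

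$$R_n(\gamma,S)\le K(\Lambda)\inf_{\delta>0}\Big\{\delta^2+\frac{1+H(\delta,S)}n\Big\}.$$

(ii) *Let $S_1,S_2,\dots$ be models with $H(\delta,S_i)\le A_i\delta^{-1/\alpha_i}$ for all $\delta>0$, where $A_i,\alpha_i>0$. There are one contrast $\gamma$ and constants $K_i$ such that, for all $i$ and $n$,*

$$R_n(\gamma,S_i)\le K_i\,n^{-2\alpha_i/(2\alpha_i+1)} .$$

*Comments.* No entropy integral appears. The rate is the solution of $n\delta^2=H(\delta,S)$. In the standard density and regression problems this is the minimax rate whenever the ordinary entropy has the same polynomial order (Birgé 1983, Yang and Barron 1999).

Inequality (2.2) is a Wilks-type bound (compare Boucheron and Massart 2011) in which the infimum runs over all of $T$ and no dimension appears. It shows that $\{t:\gamma_n(t)\le\inf_T\gamma_n+Kx/n\}$ contains $s$ with probability at least $1-2e^{-x}$, whatever $s$ may be.

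Both theorems come from adding up elementary contrasts, one for each sieve. Let $U$ be a sieve with $N$ points and let $\operatorname{pen}:U\to[0,\infty[$. This function will be zero except in the proof of Theorem 2(ii). Fix $u_*\in U$. In what concerns this sieve we subtract $g_{u_*}$, $\varphi_{u_*}$ and $\Psi(u_*)$, and so assume that they vanish. Put

$$q=\log(1+N),\qquad\eta=\frac1{8\Lambda},\qquad\epsilon=\frac1{32}\min_{u\ne v}d^2(u,v),$$

with $\epsilon=0$ if $N=1$, and

$$\theta(p)=\int_0^p\Big(1-\frac{\log(1+Ny)}q\Big)\,dy,\qquad0\le p\le1 .$$

The function $\theta$ is concave, positive on $]0,1]$, and satisfies $0\le\theta'\le1$. For a probability vector $\pi$ on $U$ define

$$\mathcal V(x,\pi)=\min_{c\in\mathbb R}\sum_u\theta(\pi_u)(\varphi_u(x)-c)^2=\frac{\sum_{u,v}\theta(\pi_u)\theta(\pi_v)(\varphi_u(x)-\varphi_v(x))^2}{2\sum_v\theta(\pi_v)},\tag{2.5}$$

$$\Gamma(z,\pi)=\sum_u\pi_u\big[g_u(z)+\Psi(u)+\operatorname{pen}(u)\big]+\epsilon\sum_u\pi_u^2-\eta\,\mathcal V(x,\pi).$$

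As a minimum of concave functions, $\mathcal V$ is concave in $\pi$. Hence $P_t\Gamma(\cdot,\pi)$ is strictly convex and has a unique minimizer $\pi^t$. We set

$$\gamma_U(z,t)=\Gamma(z,\pi^t),\qquad e_U(t)=P_n\Gamma(\cdot,\pi^t)-\min_\pi P_n\Gamma(\cdot,\pi)\ge0 .$$

By the definition of $\pi^s$, the function $\gamma_U$ is a contrast. Write $L(t,u)=\ell(t,u)+\operatorname{pen}(u)$ and $L(t,U)=\min_uL(t,u)$. The following result is the core of the paper.

**Theorem 3.** *For every $s\in T$ and $n\ge1$:*

(i) $\|e_U(s)\|_\psi\le KD(U)/n$;

(ii) $\sum_u\pi^s_uL(s,u)\le2L(s,U)$;

(iii) *there is $\rho_U\ge0$ with $\|\rho_U\|_\psi\le KD(U)/n$ such that, for all $t\in T$,*

$$d^2(s,t)\le4e_U(t)+6L(s,U)+4L(t,U)+4\rho_U .$$

The essential point is that (i) contains no approximation term. A sieve which is too coarse for $s$, or was meant for a different model, disturbs the criterion by only $D(U)/n$. By (iii), $\gamma_U$ nevertheless separates parameters at every scale at which $U$ approximates them.

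The contrasts of Theorems 1 and 2 are, respectively,

$$\gamma=\sum_k\frac{p_k}{D(U_k)}\,\gamma_{U_k}\qquad\text{and}\qquad\gamma=\sum_{k\ge1}2^{-3k/4}\gamma_{U_k},\tag{2.6}$$

where in the second case $\log|U_k|\le2^k$. Theorem 3 is proved in Appendix 1 and Theorem 2 in Appendix 2.

*Remarks.* 1) Scoring $t$ by the loss of its Bayes act is a standard device (Dawid 2007). Subtracting a variance from a linearized risk is the idea of $Q$-aggregation (Dai et al. 2012). Weighted and shifted entropies such as $\theta$ are used in online algorithms (Bubeck et al. 2018). What we believe to be new is their combination with a free centre $c$ in (2.5), property (i), and the summation over sieves.

2) Taking $s=u$ in (B2) gives $|\Psi(u)-\Psi(v)|\le\Lambda$ and $d^2(u,v)\le2\Lambda$ on $U$. Therefore $|\Gamma|\le(M+2)\Lambda+\max\operatorname{pen}$. Our penalties are at most 1, so the series (2.6) converge uniformly in $t$, are dominated by a multiple of $M+3$, and define contrasts. If $P_t(g_u-g_v)$ and $P_t(\varphi_u-\varphi_v)^2$ are continuous in $t$, as in all the examples below, then so is $\pi^t$ by uniqueness, and so is $\gamma$.

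*Proof of Theorem 1.* Let $w_k=p_k/D(U_k)$ and $\xi=n\sum_kw_ke_{U_k}(s)$. Theorem 3(i) gives $\|\xi\|_\psi\le K$. For every $k$ and $t$,

$$\gamma_n(t)-\gamma_n(s)=\sum_jw_je_{U_j}(t)-\xi/n\ \ge\ w_ke_{U_k}(t)-\xi/n .$$

This proves (2.2). Inserted in Theorem 3(iii), it proves (2.3) with $\xi_k=\xi+nw_k\rho_{U_k}$. □

One consequence is that a fixed contrast nearly attains the largest index of resolvability, in the sense of Barron and Cover (1991), of whatever model it is minimized on.

**Corollary 1.** *Assume* (B3). *Let $\mathcal U$ be a countable set of points at positive distances, with code lengths $\lambda(u)$ satisfying $\sum e^{-\lambda(u)}\le1$. There is a contrast such that, for all $S\subset T$ and all $n$,*

$$R_n(\gamma,S)\le K(\Lambda)\,r\log^2(2nr),\qquad r=\frac1n+\sup_{t\in S}\inf_{u\in\mathcal U}\Big\{d^2(t,u)+\frac{\lambda(u)}n\Big\}.$$

*Proof.* Use the nonempty sets among $U_k=\{u:\lambda(u)\le2^k\}$, $k\ge1$, with $p_k=1/(k(k+1))$. Then $\log|U_k|\le2^k$. For the first $k$ with $2^k\ge nr$, each $t\in S$ satisfies $d^2(t,U_k)\le r$. Apply (2.4). □

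Replacing $S$ by its $\delta$-neighbourhood changes $r$ into at most $2r+2\delta^2$. This is the stability announced in the introduction.

## 3 Illustrations

### A) Density estimation with Hellinger loss

Let $T$ be the set of all densities with respect to a measure $\mu$. Take $d=h$, where $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2d\mu$. Let $H_h(\delta,S)$ be the logarithm of the least cardinality of a $\delta$-net in $S$.

**Corollary 2.** *Let $S_1,S_2,\dots$ be totally bounded models. Assume that the elements of $S_i$ are bounded by a function $G_i$, with $0<G_i<\infty$ and $B_i=\int G_i\,d\mu<\infty$. There is a contrast $\gamma$ on $T$, bounded by 5 and continuous in $t$, with the following property. For all $i$, $n$ and $\delta\le1/2$, and every model*

$$S\subset\{t\in T:\ t\le G_i,\ h(t,S_i)\le\delta\},$$

*we have*

$$R_n(\gamma,S)\le K(i,B_i)\Big[\delta^2\log\frac1\delta+\frac{1+H_h(\delta,S_i)}n\log^3\frac1\delta\Big].$$

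*Moreover* (2.2) *holds for every density $s$.*

*Proof.* Let $T_0$ be the set of positive finite densities. Take $X=Z$, $g_u=\varphi_u=-\log u$, $\Psi=0$ and $M=1$, and let $\ell$ be the Kullback–Leibler divergence. Then (B1) and (B2) hold.

We first check (2.1), with $\Lambda=6(1+b)$, when $|\log(u/v)|\le b$. Put $y_u=\log(s/u)$. Since $P_se^{-y_u}\le1$,

$$\ell(s,u)\ge P_s(e^{-y_u}+y_u-1)\ge\tfrac13P_s\big(y_u^2\wedge|y_u|\big)\ge\frac{P_s(|y_u|\wedge b)^2}{3(1+b)}.$$

The claim follows from $|\log(u/v)|\le(|y_u|\wedge b)+(|y_v|\wedge b)$.

For $i,j\ge1$, let $U_{ij}$ consist of the densities $u=(1-4^{-j})v+4^{-j}G_i/B_i$, where $v$ runs through a minimal $2^{-j}$-net in $S_i$. This is a sieve, with $b=\log(4^jB_i)$. Give it the weight $1/(i(i+1)j(j+1))$.

Choose $j$ with $\delta\le2^{-j}<2\delta$. Since $h(u,v)\le2^{-j}$, each $t\in S$ is within $3\cdot2^{-j}$ of some $u\in U_{ij}$, and $t/u\le e^b$. The inequality

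$$\ell(t,u)\le(4+2\log\|t/u\|_\infty)\,h^2(t,u)$$

(Massart 2007, Lemma 7.23) gives $\ell(t,U_{ij})\le9(4+2b)4^{-j}$. We conclude by (2.4) and Remark 2. □

Birgé and Massart (1993, Sect. 4) perturb Lipschitz densities by $O(n^{-1/3})$ and obtain bounded models on which maximum likelihood is inconsistent. If the Lipschitz class is on our list, with $G_i=2$, the risk on all these models is $O(n^{-2/3}\log^3n)$. The contrast need not know the perturbations.

### B) Bounded densities

Let $T$ be the set of densities bounded by $B$, and let $d$ be the $\mathbb L^2(\mu)$ distance. Take $X=Z$, $g_u=\varphi_u=-2u$, $\Psi(u)=\|u\|^2$, $M=1$ and $\ell=d^2$. Then (B1)–(B3) hold with $\Lambda=1\vee8B$. A bracket of $\mathbb L^2$-width $\delta$ gives a cell of size $K(B)\delta$, so Theorem 2(ii) contains the statement made in the introduction. On models bounded away from zero, $d$ is equivalent to $h$, and the Hellinger rates hold without logarithms.

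### C) Regression models

Let $Z=(X,Y)$ with $Y=s(X)+W$, where $X$ has a known law $\mu$. Assume that $\mathbb E[W\mid X]=0$ and $\mathbb E[|W|^j\mid X]\le j!\,b^j$ for $j\ge1$. Let $T$ be the set of measurable functions bounded by $B$, with the $\mathbb L^2(\mu)$ distance. With $c=2b+4B$, take

$$g_u=(y-u(x))^2,\quad\Psi=0,\quad\varphi_u=cu,\quad M=(2|y-s(x)|+4B)/c,\quad\ell=d^2 .$$

Minkowski's inequality gives (B1), and (B2), (B3) hold with $\Lambda=1\vee2c^2$. The contrast depends on $\mu$, $b$ and $B$, but not otherwise on the law of the errors.

Consider the convex functions on $[0,1]^m$ with given bounds on their values and slopes, with uniform design and Gaussian errors. Here $\alpha=2/m$ (Bronshtein 1976). For $m\ge5$, least squares has risk of order $n^{-2/m}$ (Wang 2026; Kur et al. 2024 up to logarithms). The M.C.E. of Theorem 2 has the minimax risk $n^{-4/(m+4)}$. The same contrast can simultaneously attain the entropy rates of Hölder balls, single index models, and indicators of sets with smooth boundaries.

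## 4 Limits of universality

In this section $T$ is the set of densities with values in $[1/2,3/2]$ with respect to a uniform probability, in the setting of Sect. 3B. Sup-norm balls of radius $\delta$ give cells of size $K\delta$, so it suffices to count such balls. We fix $\alpha<1/2$.

Say that a criterion $\gamma_n$ *errs by $a$* on $S$ if its infimum over $\{t\in S:d(s,t)\ge a\}$ equals its infimum over $S$.

### A) No criterion serves every model

The list in Theorem 2(ii) cannot be replaced by the class of all models. In fact the lower bound which Birgé and Massart (1993) obtained for the likelihood holds, along a subsequence, for any criterion chosen before the model.

**Theorem 4.** *Let $\mathcal Z=[0,1]$, and let $\gamma_n(t)$, $n\ge1$, be arbitrary jointly measurable real functions of $(Z_1,\dots,Z_n,t)$. There is a model $S$ with $H(\delta,S)\le K(\alpha)\delta^{-1/\alpha}$ such that, for infinitely many $n$ and some $s=s_n\in S$, the criterion errs by $\frac14(n\log n)^{-\alpha/2}$ with probability at least $1/4$.*

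*Proof.* Let $n$ be large and $a=a_n=(n\log n)^{-\alpha/2}\le1/2$. Cut $[0,1]$ into $J=4n^2$ equal intervals. Let $f_j$ equal $1$ and $-1$ on the two halves of the $j$th interval, and $0$ elsewhere. For $\omega\in[-1,1]^J$ put $s_\omega=1+a\sum_j\omega_jf_j$.

Draw $\omega$ and $\omega^0$ independently and uniformly, and draw the sample from $s_\omega$. The posterior law of $\omega$ is a product. Let $F_j$ be its marginal distribution functions, and define $\omega'$ by $F_j(\omega'_j)=(1+\omega_j^0)/2$. Given the sample, $\omega$ and $\omega'$ are i.i.d. Hence

$$\mathbb P[\gamma_n(s_{\omega'})\le\gamma_n(s_\omega)]\ge1/2 .$$

With probability at least $7/8$, no interval contains two observations. Each posterior density is then $1/2$ or $(1\pm aw)/2$, so that $|\omega_j'-\omega_j^0|\le a/2$. On this event $s_{\omega'}$ belongs to a set $\mathcal F(\omega^0)$ of at most $(2J)^n$ densities, all within $a^2/2$ of $s_{\omega^0}$ in sup-norm.

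By the law of large numbers, the three densities $1$, $s_\omega$, $s_{\omega^0}$ are at mutual distances at least $a/2$ with probability at least $7/8$. We can therefore fix such a pair $(\omega,\omega^0)$ for which, under $s_\omega$ and with probability at least $1/4$, some $t\in\mathcal F(\omega^0)$ satisfies $\gamma_n(t)\le\gamma_n(s_\omega)$.

Put $s_n=s_\omega$ and $S_n=\{s_n\}\cup\mathcal F(\omega^0)$. Two sup-norm balls of radius $\delta$ cover $S_n$ if $\delta\ge a^2/2$. For smaller $\delta$ we have $\log|S_n|\le Kn\log n\le K\delta^{-1/\alpha}$. Every $t\in S_n$ satisfies $a/4\le d(t,1)\le\|t-1\|_\infty\le a$.

Let $S$ be the union of the $S_n$ along a sequence on which $a_n$ is divided by at least 8 at each step. Then $s_n$ is at distance at least $a_n/4$ from the rest of $S$, which gives the error. For $\delta\le1$, the sets with $a_n\le\delta$ lie in a single ball, and there are at most $1+\log(1/\delta)$ others. This gives the entropy bound. □

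### B) Quadratic contrasts

Suppose that $\mathcal Z$ is finite and let $\hat p$ be the empirical density. Call a contrast *quadratic* if $\gamma_n(t)=Q(t-\hat p)$, up to a term free of $t$, where $Q$ is a nonnegative quadratic form on the functions of mean zero. This covers weighted least squares, energy distances and all kernel scores. Such contrasts cannot give Theorem 2(i), even when adapted to both $S$ and $n$.

**Theorem 5.** *Let $n$ be a large power of 2 and $\mathcal Z=\{1,\dots,n\}$. There is a model $S\ni1$ with $H(\delta,S)\le K(\alpha)\delta^{-1/\alpha}$ on which, for $s=1$, every quadratic contrast errs by $\frac12(n^\alpha\log n)^{-1/2}$ with probability at least $1/20$.*

*Proof.* Put $a^2=n^{-\alpha}/\log n$, and let $f_1,\dots,f_{n-1}$ be the nonconstant Walsh functions. Let $S$ consist of $1$ and all the functions $1\pm af_i+4a^2\chi$, where $\chi$ is a possible value of $\hat p-1$ with $\|\chi\|_\infty\le\log n$. There are at most $4^n$ such values.

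The sup-norm entropy of $S$ is zero for $\delta\ge2a$, at most $\log(2n)$ for $\delta\ge4n^{-\alpha}$, and at most $Kn$ for all $\delta$. This gives the entropy bound. All points other than $1$ are at distance at least $a/2$ from $1$.

Now let $\chi=\hat p-1$. If $v$ has mean zero and norm one, then $\|v\|_\infty^2\le n$, so that $\mathbb E(P_nv)^2=1/n$ and $\mathbb E(P_nv)^4\le4/n^2$. Diagonalizing $Q$, we find

$$\mathbb EQ(\chi)=\operatorname{tr}Q/n,\qquad\mathbb EQ(\chi)^2\le4(\operatorname{tr}Q/n)^2 .$$

By the Paley–Zygmund inequality, $Q(\chi)\ge\operatorname{tr}Q/(2n)$ with probability at least $1/16$. Also $\|\chi\|_\infty\le\log n$ with probability tending to one.

Some $i$ satisfies $Q(f_i)\le2\operatorname{tr}Q/n$. On the two events above, one of the points $t=1\pm af_i+4a^2\chi$ of $S$ satisfies

$$Q(t-\hat p)\le a^2Q(f_i)+(1-4a^2)^2Q(\chi)\le Q(\chi)=Q(1-\hat p).\qquad\square$$

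## 5 Appendix 1

This appendix proves Theorem 3. We fix $s$ and write $P=P_s$.

Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) states that if $P|f|^j\le\frac12j!\,vc^{j-2}$ for all $j\ge2$, then $|\nu_nf|\le\sqrt{2vy/n}+cy/n$ with probability at least $1-2e^{-y}$. Let $a$ be a function of $x$ with $|a|\le\Lambda$ and $Pa^2\le V$. If $|f|\le M|a|$ or $|f|\le|a|$, (B1) therefore gives

$$\mathbb P\big[|\nu_nf|>2\sqrt{Vy/n}+\Lambda y/n\big]\le2e^{-y}.\tag{5.1}$$

**Lemma 1.** *For such $a$ and $f$ there is $\tau\ge0$, with $\|\tau\|_\psi$ bounded by an absolute constant $K_0$, such that*

$$|\nu_nf|+\eta|\nu_n(a^2)|=\sqrt{V\tau/n}+\Lambda\tau/n .$$

*Proof.* Define $\tau$ by this equation. Since $\eta a^2\le|a|$, (5.1) applies to both terms and gives $\mathbb P[\tau>16y]\le4e^{-y}$. □

**Lemma 2.** *For $y,\lambda>0$ and $\tau\ge0$,*

$$\frac{y\tau}{\log(1+y)}\le\lambda\,(y+e^{\tau/\lambda}).$$

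*Proof.* This is clear if $\tau\le\lambda\log(1+y)$. Otherwise $y<e^{\tau/\lambda}-1$. Since $y/\log(1+y)$ is increasing, the left side is then at most $\lambda(e^{\tau/\lambda}-1)$. □

*Proof of Theorem 3(i).* Write $p=\pi^s$. The minimum in (2.5) is attained at

$$c_\pi=\sum_u\theta(\pi_u)\varphi_u\Big/\sum_u\theta(\pi_u).$$

Put $a_u=\varphi_u-c_p$ and $V_u=Pa_u^2$, and note that $|a_u|\le\Lambda$. Let $\Gamma^*$ be obtained from $\Gamma$ by freezing the centre, that is, by replacing $\mathcal V$ with $\sum_u\theta(\pi_u)a_u^2$. Then

$$0\le\Gamma-\Gamma^*=\eta\,(c_\pi-c_p)^2\sum_u\theta(\pi_u)=O(|\pi-p|^2),\tag{5.2}$$

uniformly in $z$.

*The deterministic part.* Since $p$ minimizes $P\Gamma$, (5.2) shows that the derivative of $P\Gamma^*$ at $p$ is nonnegative in every direction $\pi-p$. Set

$$b_u=p_u+1/N,\qquad r_u=(\pi_u+1/N)/b_u,\qquad\phi(r)=r\log r-r+1 .$$

Thus $\sum b_u=\sum b_ur_u=2$ and $0<r_u\le N+1$. The function $P\Gamma^*$ is the sum of a convex quadratic function and $-\eta\sum V_u\theta(\pi_u)$, and $-\theta''(y)=1/(q(y+1/N))$. Taylor's formula gives

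$$P\Gamma^*(\cdot,\pi)-P\Gamma^*(\cdot,p)\ge\frac\eta q\sum_ub_uV_u\,\phi(r_u).\tag{5.3}$$

*The random part.* Let $\bar g=\min_v(g_v+M|a_v|)$. By (B1),

$$g_v+M|a_v|\ge g_u-M|a_u-a_v|+M|a_v|\ge g_u-M|a_u| ,$$

and hence $|g_u-\bar g|\le M|a_u|$. By Lemma 1,

$$W_u:=|\nu_n(g_u-\bar g)|+\eta|\nu_n(a_u^2)|=\sqrt{V_u\tau_u/n}+\Lambda\tau_u/n,\qquad\|\tau_u\|_\psi\le K_0 .$$

Now use (5.2), (5.3), $\sum(\pi_u-p_u)=0$ and $|\theta'|\le1$. For all $\pi$,

$$P_n\Gamma(\cdot,p)-P_n\Gamma(\cdot,\pi)\le\sum_ub_u\Big\{|r_u-1|\,W_u-\frac\eta qV_u\phi(r_u)\Big\}.$$

A term with $r_u=1$ vanishes. For the others, maximizing over $V_u$ bounds the braces by

$$\frac{\Lambda\tau_u}n\Big[\frac{2q(r_u-1)^2}{\phi(r_u)}+|r_u-1|\Big].$$

We have $(r-1)^2/\phi(r)\le K(1+r)/\log(2+r)$, by continuity and the limits at $0$, $1$ and $\infty$. Also $\log(2+r_u)\le\log(3+N)\le2q$. With $y_u=1+r_u$, so that $\sum b_uy_u=4$, Lemma 2 yields for every $\lambda>0$

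$$e_U(s)\le\frac{K\Lambda q}n\sup_\pi\sum_ub_u\frac{y_u\tau_u}{\log(1+y_u)}\le\frac{K\Lambda q}n\,\lambda\Big(4+\sum_ub_ue^{\tau_u/\lambda}\Big).$$

The $b_u$ are not random. Hence $\Xi=\frac12\sum b_ue^{\tau_u/K_0}$ satisfies $\Xi\ge1$ and $\mathbb E\,\Xi\le2$. Choose $\lambda=K_0(1+\log\Xi)$. Jensen's inequality gives

$$\tfrac12\sum_ub_ue^{\tau_u/\lambda}\le\Xi^{K_0/\lambda}\le e .$$

Thus $e_U(s)\le KD(U)(1+\log\Xi)/n$, and $\|\log\Xi\|_\psi\le1$. □

*Proof of Theorem 3(ii) and (iii).* By (B2), the numbers $L_u=L(s,u)$ are all finite or all infinite, and we may assume the former. Let $o\in U$ minimize $L_u$.

Take $c=\varphi_o$ in (2.5), and use $\theta(y)\le y$ and $\sum\pi_u^2-1\ge-2(1-\pi_o)$. Writing $\delta_o$ for the point mass at $o$, we obtain

$$\Gamma(\cdot,\pi)-\Gamma(\cdot,\delta_o)\ge\sum_u\pi_uY_u,\tag{5.4}$$

where

$$Y_u=L_u-L_o+(g_u-g_o)-P(g_u-g_o)-\eta(\varphi_u-\varphi_o)^2-2\epsilon\mathbb 1_{u\ne o}.$$

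Let $V'_u=P(\varphi_u-\varphi_o)^2$. By (2.1), $\eta V_u'\le(L_u+L_o)/8$. Moreover $2\epsilon\mathbb 1_{u\ne o}\le d^2(u,o)/16\le(L_u+L_o)/8$. Therefore

$$PY_u\ge\tfrac34L_u-\tfrac54L_o .$$

For $\pi=\pi^s$ the left side of (5.4) has nonpositive expectation, and (ii) follows.

Next, Lemma 1 with $a=\varphi_u-\varphi_o$ gives

$$|\nu_nY_u|\le\sqrt{V_u'\tau'_u/n}+\Lambda\tau'_u/n\le\frac{V_u'}{4\Lambda}+\frac{2\Lambda\tau_u'}n\le\tfrac14(L_u+L_o)+\rho_U,$$

where $\rho_U=2\Lambda\max_u\tau'_u/n$. A union bound gives $\|\rho_U\|_\psi\le K\Lambda q/n$. Applying $P_n$ to (5.4) with $\pi=\pi^t$, we find

$$e_U(t)\ge\tfrac12\sum_u\pi_u^tL_u-\tfrac32L_o-\rho_U .$$

Finally, the triangle inequality and (ii), applied at $t$, give

$$d^2(s,t)\le2\sum_u\pi_u^t\,[L_u+L(t,u)]\le2\sum_u\pi_u^tL_u+4L(t,U).$$

The last two displays prove (iii). □

## 6 Appendix 2

This appendix proves Theorem 2. We assume (B3), and constants may now depend on $\Lambda$.

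Let $U_k$, $k\ge1$, be sieves with $\log|U_k|\le2^k$ and penalties $\operatorname{pen}_k\le1$. Write $\pi^{k,t}$, $e_k$ and $L_k$ for the corresponding objects, and let $\gamma=\sum w_k\gamma_{U_k}$ with $w_k=2^{-3k/4}$.

The exponent $3/4$ is chosen between $1/2$ and $1$ for the following reason. A coarse level contributes an error of order $w_k2^k/n$, and a fine level an error proportional to $w_k\sqrt{2^k/n}$. Both series are then dominated by the level which separates them.

**Proposition 1.** *Fix $m\ge1$ and a family of at most $\exp(2^m)$ cells. Suppose that each $u\in\bigcup_kU_k$ belongs to a cell $C(u)$ of the family, of size $\beta(u)$. Suppose also that, for all $t\in S$ and $k\ge m$,*

$$L_k(t,U_k)\le\sigma^2,\qquad\sum_{u\in U_k}\pi_u^{k,t}\beta^2(u)\le2^{(k-m)/4}\sigma^2.\tag{6.1}$$

*Then $R_n(\gamma,S)\le K(\sigma^2+2^m/n)$ for all $n$.*

*Proof.* Fix $s\in S$. Put $\kappa_k=\sqrt{2^k/n}$, $\varsigma=\sigma+\kappa_m$ and $b(u)=d(s,u)+\beta(u)+\kappa_m$.

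*Increments on a fine sieve.* Let $k>m$. We claim that there is $\zeta_k\ge0$ with $\mathbb E\zeta_k^2\le K$ such that, for all $u,v\in U_k$,

$$|\nu_n(g_u-g_v)|+\eta\,|\nu_n((\varphi_u-\varphi_v)^2)|\le\zeta_k\kappa_k\,[b(u)+b(v)].\tag{6.2}$$

Choose a point $u_C$ in each cell. For $C=C(u)$ and $C'=C(v)$, put

$$\Delta=\Lambda\wedge\big(\Delta_C+\Delta_{C'}+|\varphi_{u_C}-\varphi_{u_{C'}}|\big),\qquad a=(P_s\Delta^2)^{1/2}+\kappa_m .$$

These depend only on $(C,C')$. We have $|\varphi_u-\varphi_v|\le\Delta$, and $a\le K[b(u)+b(v)]$ by (B3).

Let $(f,F)$ be either $(g_u-g_v,M\Delta)$ or $(\eta(\varphi_u-\varphi_v)^2,\Delta)$. Then $|f|\le F$ and $P_sF^2\le2a^2$. With $A=\{F>a/\kappa_k\}$,

$$|\nu_nf|\le|\nu_n(f\mathbb 1_{A^c})|+|\nu_n(F\mathbb 1_A)|+2P_s(F\mathbb 1_A).$$

Let $y\ge3$. We bound the three terms in turn.

- The function $f\mathbb 1_{A^c}$ is bounded by $a/\kappa_k$. By Bernstein's inequality, the first term exceeds $3ya\kappa_k$ with probability at most $2\exp(-y2^k)$. There are at most $2\exp(2^{k+1})$ such functions.
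- By (5.1), and since $\kappa_m\le a\wedge\kappa_k$, the second term exceeds $(2+\Lambda)ya\kappa_k$ with probability at most $2\exp(-y2^m)$. It depends on $(u,v)$ only through $(C,C')$, so there are at most $2\exp(2^{m+1})$ cases.
- The third term is at most $4a\kappa_k$.

The total exceptional probability is at most $8e^{2-y}$, which proves (6.2).

*The fine levels.* Apply (6.2) to $\sum_{u,v}\pi_u^{k,t}\pi_v^{k,s}(g_u-g_v)$ and to the second expression in (2.5). Since $\theta(y)\le y$,

$$\big|\nu_n[\gamma_{U_k}(\cdot,t)-\gamma_{U_k}(\cdot,s)]\big|\le2\zeta_k\kappa_k\sum_u(\pi_u^{k,t}+\pi_u^{k,s})\,b(u).$$

For $t\in S$, Theorem 3(ii) and (6.1) give

$$\sum_u\pi_u^{k,t}b(u)\le d(s,t)+\sqrt2\,\sigma+2^{(k-m)/8}\sigma+\kappa_m .$$

Each $\gamma_{U_k}$ is a contrast, and $\kappa_k\le2^{(k-m)/2}\varsigma$. As $-\frac34+\frac12+\frac18=-\frac18$, we get for all $t\in S$

$$\sum_{k>m}\frac{w_k}{w_m}[e_k(t)-e_k(s)]\ge-\zeta\varsigma\,[d(s,t)+\varsigma],\qquad\zeta=K\sum_{k>m}2^{-(k-m)/8}\zeta_k ,$$

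and $\mathbb E\zeta^2\le K$.

*The coarse levels.* By Theorem 3(i), the variable $E=\sum_{k\le m}(w_k/w_m)e_k(s)$ satisfies

$$\mathbb EE\le K\sum_{k\le m}2^{3(m-k)/4}\,2^k/n\le K\kappa_m^2 .$$

*Conclusion.* Let $t\in S$ satisfy $\gamma_n(t)\le\gamma_n(s)+1/n$. Since $e_k(t)\ge0$ and $1/(nw_m)\le\kappa_m^2$,

$$e_m(t)\le\kappa_m^2+E+\zeta\varsigma\,[d(s,t)+\varsigma].$$

Insert this in Theorem 3(iii) and use $4\zeta\varsigma d\le d^2/2+8\zeta^2\varsigma^2$. This gives

$$d^2(s,t)\le K\big[(1+\zeta^2)\varsigma^2+E+\rho_{U_m}\big].$$

The right side does not depend on $t$, and its expectation is at most $K\varsigma^2$. □

By Remark 2, $T$ itself is a cell of size $2\Lambda$.

*Proof of Theorem 2(i).* The numbers $\delta_k=2\inf\{\delta:H(\delta,S)\le2^k\}$ are positive, finite and nonincreasing. Cover $S$ by at most $\exp(2^k)$ cells of size $\delta_k$, each meeting $S$. Form $U_k$ by taking a point of $S$ in each cell, discarding repetitions at distance zero, and put $\operatorname{pen}_k=0$.

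For each $m$, the $m$th covering satisfies (6.1) with $\beta=\delta_m$ and $\sigma^2=\Lambda\delta_m^2$. Given $\delta$ with $H(\delta,S)<\infty$, choose $m\ge1$ with $H(\delta,S)\le2^m\le2+2H(\delta,S)$. Then $\delta_m\le2\delta$, and Proposition 1 concludes. □

*Proof of Theorem 2(ii).* There is a new difficulty. For $t\in S_i$, the vector $\pi^{k,t}$ may charge points of other models, whose coarse brackets are wide. The penalties control this.

Let $\mathcal C_k$ consist of $T$ and, for each $i\le k$, a covering of $S_i$ by at most $\exp(2^{k-1})$ cells of size $(A_i2^{1-k})^{\alpha_i}$. Then

$$|\mathcal C_k|\le1+k\exp(2^{k-1})\le\exp(2^k).$$

Let $\beta_k(u)$ be the smallest of the sizes of the cells of $\mathcal C_k$ containing $u$, and put $x_k(u)=\beta_k^2(u)/(4\Lambda^2)\le1$. Define

$$\operatorname{pen}_k(u)=\max_{1\le j\le k}\big(2^{-(k-j)/4}x_j(u)\big)^{k/j}\le1 .$$

This function takes finitely many values on $T$. Form $U_k$ by choosing a minimizer of $\operatorname{pen}_k$ in each cell of $\mathcal C_k$. Among points at distance zero, keep one with the least penalty. This defines $\gamma$.

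Fix $i$ and put $r=2\alpha_i$. There is $A\ge1$ such that $x_j(t)\le A2^{-rj}$ for all $t\in S_i$ and $j\ge1$. Let $k\ge m\ge1\vee4\log_2A$. For $j\le k$,

$$\big(2^{-(k-j)/4}A2^{-rj}\big)^{k/j}=A2^{-rk}\,\big(A2^{-k/4}\big)^{(k-j)/j}\le A2^{-rk}.$$

Thus $\operatorname{pen}_k(t)\le A2^{-rk}$ on $S_i$. Using the point chosen in the smallest cell containing $t$, we obtain

$$L_k(t,U_k)\le\Lambda\beta_k^2(t)+\operatorname{pen}_k(t)\le KA2^{-rk}.$$

By definition, $x_m\le2^{(k-m)/4}\operatorname{pen}_k^{m/k}$. Jensen's inequality and Theorem 3(ii) now give, with $K\ge1$,

$$\sum_u\pi_u^{k,t}x_m(u)\le2^{(k-m)/4}\big(KA2^{-rk}\big)^{m/k}\le2^{(k-m)/4}KA2^{-rm}.$$

Hence (6.1) holds for $S_i$ and the family $\mathcal C_m$, with $\sigma^2=KA2^{-rm}$. Proposition 1 yields

$$R_n(\gamma,S_i)\le K\big(A2^{-rm}+2^m/n\big)\qquad\text{for all } m\ge1\vee4\log_2A .$$

The first such $m$ with $2^m\ge n^{1/(1+r)}$ gives the result. □
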